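# Convergence of the Iterates and Sharp Rates for the Incremental Gauss-Newton Algorithm with Adaptive Stepsize Rule

Claude

*Autonomous unpublished manuscript*

**Abstract** Moriyama, Yamashita and Fukushima proved that, under regularity conditions, the gradient tends to zero along bounded sequences generated by their extended Kalman filter with stepsize. We keep their stepsize rule and their conditions on the matrix updates, and assume Lipschitz block gradients and bounded Jacobians on a convex set containing the computed points. Their conclusion then holds without bounded iterates, for all forgetting factors with $\sum_k(1-\lambda_k)^3<\infty$. For $1-\lambda_k=O(1/k)$ we prove more. The whole sequence converges if it has a cluster point with the Kurdyka-Łojasiewicz property. If the limit has Łojasiewicz exponent $\theta\in[1/2,1)$ and some block gradient is nonzero there, their backtracking algorithm is within $O(k^{-(1-\theta)/(3\theta-1)})$ of the limit after $k$ passes through the data, although it does not use $\theta$. Examples show that this exponent is sharp. At an interior zero-residual limit satisfying a local error bound, the same algorithm converges linearly.

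## 1 Introduction

Let $g_i:\Re^n\to\Re^{r_i}$, $i=1,\dots,m$, be continuously differentiable. This paper is concerned with the least squares problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)=\tfrac12\|g_i(x)\|^2,\qquad x\in\Re^n. \tag{1}$$

The functions $g_i$ are the data blocks, and $g$ is the vector obtained by stacking them. We write $\nabla g_i$ for the transposed Jacobian, so that $\nabla f_i=\nabla g_i\,g_i$.

When $m$ is large, it is attractive to update $x$ after every block. The extended Kalman filter (EKF) does this with a Gauss-Newton matrix that is accumulated over the blocks and discounted by a factor $\lambda_k\in(0,1]$. Bertsekas [2] established its global convergence, under regularity assumptions, for

$$1-\lambda_k=O(1/k). \tag{2}$$

The steps of EKF shrink like $1/k$. To lengthen them, Moriyama, Yamashita and Fukushima [9] introduced a variant with a stepsize, EKF-S, and a backtracking implementation, EKF-AS. Their main theorem states that $\nabla f(x^k)\to0$ if the iterates are bounded, (2) holds, the block gradients are Lipschitz and the matrix updates are uniformly regular. They left the rate of convergence open.

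Gürbüzbalaban, Ozdaglar and Parrilo [4] obtained a linear rate for EKF-S with suitably chosen stepsize parameters. Their hypotheses include the gradient growth condition $\|\nabla f_i(x)\|\le M\|\nabla f(x)\|$. This forces every block to be stationary at a solution, which is not to be expected with inconsistent data. They also showed that the related incremental Newton method can be sublinear without it. The incremental Gauss-Newton method of Zhou et al. [13] is locally superlinear, but it stores all block Jacobians and its analysis requires a nondegenerate zero of $g$. We know of no earlier rate for the stepsize rule of [9] at a solution where the block gradients do not vanish.

Under the smoothness and regularity assumptions of Section 3, we prove the following.

1. The conclusion of [9] holds without bounded iterates, and with (2) relaxed to $\sum_k(1-\lambda_k)^3<\infty$. If $1-\lambda_k=O(k^{-a})$ with $a>2/3$ and some cluster point has the Kurdyka-Łojasiewicz (KL) property, the sequence has finite length (Theorem 1). For analytic data, the hypotheses of [9] therefore already imply convergence to a single point.

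2. Let (2) hold, and let $\sum_i\|\nabla f_i(x^k)\|$ stay away from zero. Then EKF-AS satisfies $\min_{j\le k}\|\nabla f(x^j)\|=o(k^{-1/3})$, which improves to $o(k^{-1/2})$ if there is a KL cluster point $x^*$. If $x^*$ has exponent $\theta\in[1/2,1)$, then
$$|f(x^k)-f(x^*)|=O\big(k^{-1/(3\theta-1)}\big),\qquad \|x^k-x^*\|=O\big(k^{-(1-\theta)/(3\theta-1)}\big). \tag{3}$$
A simple safeguard in the backtracking removes the condition on the block gradients (Theorem 2). The first $k$ iterations take $O(k)$ passes through the data, rejected trials included.

3. Under (2), EKF-AS converges linearly to an interior zero-residual cluster point that satisfies a local error bound. The solution need not be isolated, and the backtracking parameters are unrestricted (Theorem 3).

4. None of the exponents in item 2 can be improved. On the examples showing this, the lower bounds hold for all stepsizes between 1 and a small multiple of the accumulated matrix, whether or not they obey the rule (Theorem 4).

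The closest results of this kind concern incremental gradient methods. For those methods, boundedness assumptions were removed in [3], and the order $k^{-1/3}$ is known for stepsizes tuned to the number of passes [10]. Li, Milzarek and Qiu [7] and Qiu, Ma, Li and Milzarek [11] proved convergence of the iterates under KL conditions. Section 4 follows their approach of bounding the block gradients by $f$ and adding the tail of the cubic errors to $f$.

The exponents in (3) appear in [11] for prescribed stepsizes of order $k^{-\theta/(3\theta-1)}$, a choice that requires knowing $\theta$. Our main contribution is to show that EKF-AS attains them on its own. The proof rests on two-sided estimates of the stepsize rule.

Section 2 recalls EKF-S, and Section 3 gives the assumptions and the estimates for one pass. Section 4 treats global convergence. Section 5 analyzes the backtracking, Section 6 derives the rates, and Section 7 contains the examples.

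Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive constants that are independent of the iteration and of the trial stepsize, and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2 Algorithm

Fix $L>0$ and $\eta\in(0,1)$. Given a point $x_1$ and a positive definite matrix $H_0$, a *cycle* with factor $\lambda\in(0,1]$ and stepsize $\alpha\ge1$ computes

$$H_i=\lambda H_{i-1}+\nabla g_i(x_i)\nabla g_i(x_i)^T,\qquad x_{i+1}=x_i-\alpha H_i^{-1}\nabla f_i(x_i),\qquad i=1,\dots,m.$$

With a cycle we associate

$$d=x_{m+1}-x_1,\qquad S=\sum_{i=2}^m\|x_i-x_1\|,\qquad h=-\frac1\alpha H_md,$$

and the stepsize bound of [9],

$$\bar\alpha=\frac{1-\eta}{L}\,\frac{d^TH_md}{\|d\|\left(S+\frac m2\|d\|\right)}, \tag{4}$$

with $\bar\alpha=0$ if $d=0$.

**EKF-S** [9]

**Step 0.** Take $x^1\in\Re^n$, and put $H_m^0:=0$ and $k:=1$.

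**Step 1.** Take $\lambda_k\in(0,1]$ and $\delta_k\ge0$, where $\delta_1>0$. Put $H_0^k:=H_m^{k-1}+\delta_kI$.

**Step 2.** Run a cycle from $(x^k,H_0^k)$ with factor $\lambda_k$ and stepsize $\alpha_k$. Denote its quantities by $x_i^k,H_i^k,d^k,S^k,h^k,\bar\alpha_k$.

**Step 3.** Put $x^{k+1}:=x_{m+1}^k$ and $k:=k+1$, and return to Step 1.

## 3 Assumptions and Lemmas

**Assumption 1** *A closed convex set $X$ contains all points $x_i^k$, and there is $\rho>0$ such that*
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad \|\nabla g_i(x)\|^2\le\rho\qquad(x,y\in X,\ i=1,\dots,m).$$

**Assumption 2** *For all $k$, $1\le\alpha_k\le\max(1,\bar\alpha_k)$.*

**Assumption 3** *The sequence $\{\delta_k\}$ is bounded, and there is $b>0$ such that*
$$\sum_{i=1}^m\nabla g_i(x_i^k)\nabla g_i(x_i^k)^T+\delta_kI\succeq bI\qquad\text{for all }k.$$

**Assumption 4** $\sum_k(1-\lambda_k)^3<\infty$.

These conditions follow from the hypotheses of [9]. There $X$ is compact, so $\rho$ exists automatically, and convexity of $X$ is implicit in the use of the descent lemma. Here $X=\Re^n$ is allowed. Assumption 3 holds for every problem if $\delta_k$ is a positive constant.

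We use the notation

$$F_k=f(x^k),\qquad G_k=\|\nabla f(x^k)\|,\qquad \sigma_k=\sum_{i=1}^m\|\nabla f_i(x^k)\|.$$

Assumption 1 gives

$$G_k\le\sigma_k\le\sqrt{2m\rho F_k}. \tag{5}$$

If $\sigma_k=0$, the algorithm remains forever at the stationary point $x^k$. We exclude this case throughout.

Define $w_0=0$ and $w_k=\lambda_k^mw_{k-1}+1$, and put

$$t_k=\frac{\alpha_k}{w_k},\qquad e_k=\frac1{w_k}+1-\lambda_k,\qquad p_k=G_k+e_k\sigma_k,\qquad q_k=\frac{p_k}{\sigma_k}.$$

Thus $w_k$ is the effective number of stored cycles and $t_k$ is the effective stepsize. Note that $e_k\le q_k\le3$.

**Lemma 1** *Let Assumptions 1, 3 and 4 hold.*

*(a) We have $1\le w_k\le k$ and $w_{k+1}\asymp w_k$. Every cycle from $(x^k,H_0^k)$ with factor $\lambda_k$ and points in $X$ satisfies*
$$cw_kI\preceq H_i\preceq Cw_kI,\qquad \|H_i-H_0^k\|\le Ce_kw_k\qquad(0\le i\le m), \tag{6}$$
$$\bar\alpha\le\frac{2(1-\eta)}{mL}\|H_m\|\le Cw_k. \tag{7}$$

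*(b) $\sum_ke_k^3<\infty$.*

*(c) If $1-\lambda_k=O(k^{-a})$ with $0<a\le1$, then $e_k=O(k^{-a})$.*

**Proof:** (a) Since $\lambda_k\to1$, we have $\inf_k\lambda_k>0$. The claims about $w_k$ follow from its recursion. Next,

$$H_m^k=\lambda_k^mH_m^{k-1}+E_k,\qquad E_k=\lambda_k^m\delta_kI+\sum_{i=1}^m\lambda_k^{m-i}\nabla g_i(x_i^k)\nabla g_i(x_i^k)^T, \tag{8}$$

and $cI\preceq E_k\preceq CI$. By induction, $cw_kI\preceq H_m^k\preceq Cw_kI$. Bounds of the same form follow for $H_0^k$, using $\delta_1>0$ when $k=1$.

In any cycle, $H_i-\lambda_k^iH_0^k$ lies between $0$ and $m\rho I$, which gives (6). Dropping $S$ from (4) gives (7).

(b) Put $u_k=1/w_k$ and $\mu_k=1-\lambda_k^m\le m(1-\lambda_k)$. For $k\ge2$ we have $c\le1-u_k\le1$ and
$$u_{k-1}-u_k=\frac{u_k(u_k-\mu_k)}{1-u_k}.$$
Since $3u_k^2\mu_k\le2u_k^3+\mu_k^3$, it follows that
$$u_{k-1}^2-u_k^2\ge2u_k(u_{k-1}-u_k)\ge\tfrac23u_k^3-C\mu_k^3.$$
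Summation shows that $\sum u_k^3<\infty$.

(c) Let $\mu_k\le Mk^{-a}$ and $\beta=1/(1+M)$. We show that $w_k\ge\beta k^a$. This is clear if $k^a\le1+M$. Otherwise, induction and $(k-1)^a\ge k^a-1$ give
$$w_k\ge(1-Mk^{-a})\beta(k^a-1)+1\ge\beta k^a.$$
**QED**

The next lemma does not require the stepsize to be acceptable, so it will also apply to rejected trials.

**Lemma 2** *Let Assumptions 1, 3 and 4 hold, and fix $T>0$. Every cycle as in Lemma 1(a) with $t:=\alpha/w_k\le T$ satisfies*
$$S+\|d\|\asymp t\sigma_k,\qquad \|d\|\asymp t\|h\|, \tag{9}$$
$$\|h-\nabla f(x^k)\|\le LS+Ce_k\sigma_k, \tag{10}$$
$$\bar\alpha\asymp w_k\|h\|/\sigma_k. \tag{11}$$

**Proof:** By (6), $\|d\|\asymp t\|h\|$ and $\|x_{i+1}-x_i\|\asymp t\|\nabla f_i(x_i)\|$. Moreover,
$$\|\nabla f_i(x_i)-\nabla f_i(x^k)\|\le L\|x_i-x^k\|.$$
Induction on $i$ gives $\|x_i-x^k\|\le Ct\sigma_k$ for $i\le m+1$. Conversely,
$$t\sigma_k\le C\sum_{i=1}^m\|x_{i+1}-x_i\|+TLS\le C(S+\|d\|).$$
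This proves (9).

We have $h=\sum_iH_mH_i^{-1}\nabla f_i(x_i)$. Here $\|H_mH_i^{-1}-I\|\le Ce_k$ by (6), and $\sum_i\|\nabla f_i(x_i)\|\le\sigma_k+LS\le C\sigma_k$. This gives (10).

If $d\ne0$, then (4) and (6) give $\bar\alpha\asymp w_k\|d\|/(S+\|d\|)$, and (11) follows from (9). If $d=0$, both sides of (11) vanish. **QED**

Under Assumption 2, the sequence $\{t_k\}$ is bounded by (7). Hence Lemma 2 applies to the cycles of EKF-S.

**Lemma 3** *Under Assumptions 1–4,*
$$p_k\asymp\|h^k\|+e_k\sigma_k,\qquad t_k\le Cq_k,\qquad \|d^k\|\le Ct_kp_k, \tag{12}$$
$$F_{k+1}\le F_k-ct_kp_k^2+Ce_k^3\sigma_k^2. \tag{13}$$

**Proof:** We omit the index $k$. Put $\omega=-h^Td/\|d\|$, with $\omega=0$ if $d=0$. By (6), $c\|h\|\le\omega\le\|h\|$. We claim that

$$L\left(S+\tfrac m2\|d\|\right)\le(1-\eta)\omega+Ce\sigma. \tag{14}$$

If $\alpha>1$, then $\alpha\le\bar\alpha$, and (4) gives (14) without the last term. If $\alpha=1$, then $t\le e$, and (14) follows from (9).

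By (10) and (14), $\|h-\nabla f(x^k)\|\le(1-\eta)\|h\|+Ce\sigma$. This proves the first relation in (12). The other two follow from Assumption 2, (11) and (9).

Since $\nabla f$ is $mL$-Lipschitz on the convex set $X$,
$$\begin{aligned}F_{k+1}-F_k&\le\|d\|\left(-\omega+\|h-\nabla f(x^k)\|+\tfrac{mL}2\|d\|\right)\\&\le\|d\|(-\eta\omega+Ce\sigma)\\&\le-ct\|h\|^2+Ct\|h\|e\sigma.\end{aligned}$$
By Young's inequality and (12), the last expression is at most $-c'tp^2+C'te^2\sigma^2$ for some $c',C'>0$.

If $C'e^2\sigma^2\le c'p^2/2$, then (13) follows. Otherwise $q\le Ce$, so $t\le Ce$ by (12), and (13) follows again. **QED**

## 4 Global Convergence Analysis

We begin with the function values and the gradients.

**Lemma 4** *Under Assumptions 1–4, $F_k$ has a limit $F^*$, the sequence $\{\sigma_k\}$ is bounded, $\sum_kt_kp_k^2<\infty$, and $G_k\to0$.*

**Proof:** By (5) and (13), $F_{k+1}\le(1+Ce_k^3)F_k$. Lemma 1(b) shows that $F_k$, and hence $\sigma_k$, is bounded. For a suitable $C$, the nonnegative sequence $F_k+C\sum_{j\ge k}e_j^3$ therefore decreases by at least $ct_kp_k^2$ at step $k$. Thus $F_k$ converges and $\sum t_kp_k^2<\infty$.

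Since $t_k\ge1/k$, we obtain $\liminf G_k=0$. Finally,
$$|G_{k+1}^2-G_k^2|\le mL\|d^k\|\,(2G_k+mL\|d^k\|)\le Ct_kp_k^2,$$
so $G_k^2$ converges. **QED**

The function $f$ has the *KL property* at $x^*$ if there are a neighborhood $U$ of $x^*$, a number $v_0>0$ and a function $\varphi$ on $[0,v_0)$ such that

$$\varphi'(f(x)-f(x^*))\,\|\nabla f(x)\|\ge1\quad\text{whenever }x\in U,\ 0<f(x)-f(x^*)<v_0. \tag{15}$$

Here $\varphi$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,v_0)$. We say that $x^*$ has *exponent* $\theta\in[1/2,1)$ if one can take $\varphi(v)=Cv^{1-\theta}$.

An analytic function has such an exponent at every point [8]. A $C^1$ function definable in an o-minimal structure has the KL property at every point [1, 6].

**Lemma 5** *Let Assumptions 1–4 hold, and let $x^*$ be a cluster point satisfying (15). Suppose that*
$$e_k^3\sigma_k^2=O(k^{-s-1}),\qquad t_kp_k\le C(t_kp_k^2)^\nu$$
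*for some $s>1$ and $\nu\in[1/2,1)$. If $D$ is large enough, then $V_k:=F_k-F^*+Dk^{-s}$ decreases to zero and*
$$V_k-V_{k+1}\ge ct_kp_k^2+k^{-s-1}. \tag{16}$$
*Moreover, if $k$ is large and $x^k,\dots,x^l\in U$, then*
$$\sum_{j=k}^lt_jp_j\le C\varphi(V_k/2)+Ck^{1-\nu(1+s)}. \tag{17}$$

The value $\nu=1/2$ is always admissible, because $t_k$ is bounded.

**Proof:** Inequality (16) follows from (13) and $k^{-s}-(k+1)^{-s}\ge ck^{-s-1}$. Since $V_k\to0$, we have $V_k>0$. Also $F^*=f(x^*)$. We divide the indices $j\in[k,l]$ into two classes.

*Case 1: $V_j\ge2Dj^{-s}$.* Then $V_j/2\le F_j-F^*\le V_j<v_0$. By (15) and concavity, $\varphi'(V_j/2)p_j\ge1$. Hence
$$ct_jp_j\le\varphi'(V_j/2)(V_j-V_{j+1})\le2\varphi(V_j/2)-2\varphi(V_{j+1}/2).$$
These indices contribute at most $C\varphi(V_k/2)$.

*Case 2: $V_j<2Dj^{-s}$.* Consider the indices of this class in an interval $[K,2K)$. Since $V_j$ decreases, the sum of their decrements $V_j-V_{j+1}$ is at most $2DK^{-s}$. By (16) and Hölder's inequality, they contribute at most $CK^{1-\nu}K^{-\nu s}$. The exponent $1-\nu(1+s)$ is negative, so summing over $K=k,2k,4k,\dots$ proves (17). **QED**

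**Theorem 1** *Let $\{x^k\}$ be generated by EKF-S under Assumptions 1–4.*

*(a) The sequence $\{f(x^k)\}$ converges, and $\nabla f(x^k)\to0$.*

*(b) Suppose also that $1-\lambda_k=O(k^{-a})$ with $a>2/3$, and that $f$ has the KL property at a cluster point $x^*$. Then $x^*$ is stationary,*
$$\sum_k\|x^{k+1}-x^k\|\le C\sum_kt_kp_k<\infty,$$
*and $x_i^k\to x^*$ for every $i$.*

*In particular, for such $\lambda_k$ and analytic or definable $f$, either $\|x^k\|\to\infty$ or $\{x^k\}$ converges to a stationary point.*

**Proof:** Part (a) is contained in Lemma 4.

For (b), we may assume $a\le1$. By Lemma 1(c), Lemma 5 applies with $s=3a-1>1$ and $\nu=1/2$. Let $U$ contain the ball of radius $2r$ about $x^*$. The right side of (17) tends to zero. By (12), we can therefore choose $k$ such that $\|x^k-x^*\|<r$ and
$$\sum_{j=k}^l\|d^j\|<r\quad\text{whenever }x^k,\dots,x^l\in U.$$
By induction, all later iterates lie in $U$. Thus (17) holds for $l=\infty$. The sequence has finite length and converges to its cluster point $x^*$.

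For the inner iterates, note that $S^k\le Ct_k\sigma_k\le Cp_k\to0$. **QED**

## 5 Implementation of the Stepsize Rule

Assumption 2 always permits $\alpha_k=1$. To obtain fast rates we must therefore examine the stepsizes that the implementation actually selects.

Fix $\gamma\in(0,1)$, $\tau\in[0,1)$ and $\bar\alpha_0\ge1$. The algorithm **EKF-AS** carries out Step 2 of EKF-S as follows.

**Step 2a.** Put $\alpha:=\max(1,\gamma\bar\alpha_{k-1})$.

**Step 2b.** Run a trial cycle from $(x^k,H_0^k)$ with factor $\lambda_k$ and stepsize $\alpha$, and compute $\bar\alpha$.

**Step 2c.** If $\alpha\le\max(1,\bar\alpha)$, accept the cycle. Otherwise put $\alpha:=\max(1,\gamma\bar\alpha,\tau\alpha)$ and return to Step 2b.

For $\tau=0$ this is the algorithm of [9]. A positive $\tau$ is an optional safeguard against a very large reduction.

Put $\gamma_1=\max(\gamma,\tau)<1$. A rejected stepsize $\alpha$ is followed by one not exceeding $\max(1,\gamma_1\alpha)$. Hence the search ends, and Assumption 2 holds. Every rejected stepsize in iteration $k$ satisfies $1<\alpha\le\gamma\bar\alpha_{k-1}$.

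The following assumption is in force in this section and the next.

**Assumption 5** *The sequence is generated by EKF-AS. Assumptions 1 and 3 and condition (2) hold, and $X$ also contains the points of the rejected cycles.*

By Lemma 1, we now have $w_k\asymp k$ and $e_k\asymp1/k$. By (7), Lemma 2 applies to all trials with a common $T$.

**Lemma 6** *Under Assumption 5, the following statements hold.*

*(a) $\max(1,\bar\alpha_k)\asymp kq_k$ and $q_{k+1}\le Cq_k$.*

*(b) In iteration $k$, the first trial and every rejected trial have $\alpha\ge ckq_k$.*

*(c) If $\tau>0$, then $t_k\asymp q_k$, that is, $\alpha_k\asymp1+kG_k/\sigma_k$.*

*(d) The first $K$ iterations use $O(K)$ cycles in total.*

**Proof:** (a) The first relation follows from (11) and (12). Also by (12),
$$G_{k+1}\le Cp_k,\qquad |\sigma_{k+1}-\sigma_k|\le mL\|d^k\|\le C_1q_k^2\sigma_k$$
for some $C_1$. If $C_1q_k^2\le1/2$, then $\sigma_{k+1}\ge\sigma_k/2$, and so $q_{k+1}\le Cq_k$. Otherwise $q_k\ge c$, and the claim follows from $q_{k+1}\le3$.

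(b) For the first trial, use (a). A rejected trial has $\alpha>\max(1,\bar\alpha)$. Lemma 2 then gives
$$p_k\le\|h\|+LS+Ce_k\sigma_k\le C\sigma_k(\bar\alpha+\alpha+1)/k\le C\sigma_k\alpha/k.$$

(c) The accepted stepsize is either the first trial or at least $\tau$ times a rejected one. Now use (b) and (12).

(d) Let $N_k$ be the number of rejections in iteration $k\ge2$. If $N_k\ge1$, then (a) and (b) give $cq_k\le C\gamma_1^{N_k-1}q_{k-1}$. Hence
$$N_k\le C+\frac{\log(q_{k-1}/q_k)}{\log(1/\gamma_1)}.$$
After enlarging $C$, this also holds when $N_k=0$, because $q_k\le Cq_{k-1}$. The logarithms telescope, and $q_K\ge1/K$. **QED**

When $\tau=0$, a trial that nearly returns to its starting point can make the accepted stepsize much smaller than $kq_k$. The next lemma shows that, once $q_k$ is small, the following iteration recovers.

**Lemma 7** *Let Assumption 5 hold, and suppose $q_k\to0$. For every large $k$ there is $l\in\{k,k+1\}$ such that $t_l\ge cq_k$ and $p_l\ge p_k/2$.*

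**Proof:** Let $\kappa\in(0,1)$ be a number to be fixed below. The constants $C$ in this proof do not depend on it. Take $k$ so large that $q_k\le\kappa$. If $t_k\ge\kappa q_k$, choose $l=k$.

Suppose that $t_k<\kappa q_k$. Then $e_k\le Ct_k\le C\kappa q_k$, and $S^k+\|d^k\|\le C\kappa p_k$ by (9). Using (10) and Lipschitz continuity, we get

$$\begin{gathered}\|h^k\|\le(1+C\kappa)p_k,\qquad G_{k+1}\ge(1-C\kappa)p_k,\\ \sigma_{k+1}\le C\sigma_k,\qquad e_{k+1}\sigma_{k+1}\le C\kappa p_k.\end{gathered} \tag{18}$$

Consider a rejected trial of iteration $k+1$, with quantities $\alpha,x_j,H_j,S,h,\bar\alpha$. It has $1<\alpha\le\gamma\bar\alpha_k\le Ckq_k$. By (9), $\|x_j-x_j^k\|\le Cp_k$. By (6) and the boundedness of $\delta_k$, $\|H_j-H_j^k\|\le C$. Therefore
$$\big\|H_j^{-1}\nabla f_j(x_j)-(H_j^k)^{-1}\nabla f_j(x_j^k)\big\|\le\frac{Cp_k}k+\frac{C\sigma_k}{k^2}\le\frac{Cp_k}k.$$
Since $S/\alpha=\sum_{i=2}^m\|\sum_{j<i}H_j^{-1}\nabla f_j(x_j)\|$, and likewise for $S^k/\alpha_k$, it follows that
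$$S\le\alpha S^k/\alpha_k+Cq_kp_k.$$

Formula (4) implies $L\bar\alpha_kS^k\le(1-\eta)\alpha_k\|h^k\|$. Together with (18), this gives
$$LS\le(1-\eta+C\kappa)p_k.$$
Applying (10) to the trial, we obtain
$$\|h\|\ge G_{k+1}-LS-Ce_{k+1}\sigma_{k+1}\ge(\eta-C\kappa)p_k.$$

Now fix $\kappa$ so small that these bounds give $\|h\|\ge\eta p_k/2$ and $G_{k+1}\ge p_k/2$. By (11) and (18), $\bar\alpha\ge ckq_k$. Thus every trial that follows a rejection has stepsize at least $ckq_k$. The same is true of the first trial, by Lemma 6(a). Hence we may choose $l=k+1$. **QED**

At a zero of $g$, the ratio $q_k$ need not tend to zero. In that case the Gauss-Newton structure gives a different reason why the stepsize cannot collapse. Let $Z=\{x:g(x)=0\}$. We use the local error bound

$$\|g(x)\|\ge c\operatorname{dist}(x,Z)\quad\text{for all }x\text{ near }x^*, \tag{19}$$

which is familiar from the Levenberg-Marquardt method [12]. The contraction estimate below is the classical one for relaxed Kaczmarz sweeps.

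**Lemma 8** *Let Assumption 5 hold, and let $x^*\in Z\cap\operatorname{int}X$ be a cluster point satisfying (19). Then $x^k\to x^*$. For all large $k$, we have $G_k^2\ge cF_k$ and $t_k\ge c$.*

**Proof:** Put $A_i=\nabla g_i(x^*)\nabla g_i(x^*)^T$ and $A=\sum_iA_i$. Since $\nabla f_i(x)=A_i(x-x^*)+o(\|x-x^*\|)$ and $x^*$ is interior to $X$, we have $A_i\preceq LI$.

For $x$ near $x^*$, let $z$ be a nearest point of $Z$, and put $y=x-z$. As $x\to x^*$,
$$g(x)=\nabla g(x)^Ty+o(\|y\|)=\nabla g(x^*)^Ty+o(\|y\|).$$
With (19), this yields

$$\|g(x)\|\asymp\|y\|,\qquad y^TAy\ge c\|y\|^2,\qquad \nabla f(x)^Ty\ge c\|y\|^2. \tag{20}$$

Hence $\|\nabla f(x)\|^2\ge cf(x)$ near $x^*$, so $x^*$ has exponent $1/2$. Theorem 1 gives $x_i^k\to x^*$, and (5) gives $q_k\ge c$ for large $k$.

Unrolling (8), we obtain
$$H_m^{k-1}=B+o(k),\qquad B=w_{k-1}A+v_kI,$$
with scalars $v_k\ge0$. The eigenvalues of $B$ are of order $k$. Put $\beta_k=w_{k-1}+v_k/L$. Then $\beta_kA_i\preceq B$. For large $k$, (7) gives $\bar\alpha_{k-1}\le2\|B\|/(mL)\le2\beta_k$. In view of Lemma 6(b), every rejected trial in iteration $k$ therefore satisfies

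$$\alpha A_i\preceq2\gamma B,\qquad \alpha\asymp k. \tag{21}$$

Fix such a trial. Let $z\in Z$ be nearest to $x^k$, and define
$$y_1=x^k-z,\qquad y_{i+1}=(I-\alpha B^{-1}A_i)y_i.$$
By (9), $\|x_i-z\|\le C\|y_1\|$. Hence $\nabla f_i(x_i)=A_i(x_i-z)+o(\|y_1\|)$. By (6), $\alpha H_i^{-1}=\alpha B^{-1}+o(1)$. Induction on $i$ now gives $x_i-z=y_i+o(\|y_1\|)$, uniformly over the trials.

Write $\|y\|_B^2=y^TBy$. By (21), $\alpha A_iB^{-1}A_i\preceq2\gamma A_i$, and so
$$\|y_{i+1}\|_B^2\le\|y_i\|_B^2-2(1-\gamma)\alpha\|A_i^{1/2}y_i\|^2.$$
Also $\|y_i-y_1\|\le C\sum_{j<i}\|A_j^{1/2}y_j\|$. Therefore (20) gives
$$c\|y_1\|^2\le\sum_i\|A_i^{1/2}y_1\|^2\le C\sum_i\|A_i^{1/2}y_i\|^2.$$
Since $\alpha\asymp k$, the last two displays imply $\|y_{m+1}\|_B\le(1-c)\|y_1\|_B$.

It follows that $\|d\|\ge c\|y_1\|\ge c\sigma_k$ for large $k$. By (9) and (11), $\bar\alpha\ge ck$. Thus every trial that follows a rejection has stepsize at least $ck$. So does the first trial, by Lemma 6(b). **QED**

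## 6 Rate of Convergence

By Lemma 6(d), the rates below also hold when $k$ counts passes through the data.

**Theorem 2** *Let Assumption 5 hold, and suppose that $\liminf_k\sigma_k>0$ or $\tau>0$.*

*(a) We have $\sum_kG_k^3<\infty$, and $\min_{j\le k}G_j=o(k^{-1/3})$.*

*(b) If $f$ has the KL property at a cluster point $x^*$, then $\sum_kG_k^2<\infty$, and $\min_{j\le k}G_j=o(k^{-1/2})$.*

*(c) If this cluster point has exponent $\theta\in[1/2,1)$, then*
$$|f(x^k)-f(x^*)|=O\big(k^{-1/(3\theta-1)}\big),\qquad \|x^k-x^*\|=O\big(k^{-(1-\theta)/(3\theta-1)}\big).$$

In (b) and (c) the sequence converges, by Theorem 1. There, $\liminf\sigma_k>0$ simply means that $\nabla f_i(x^*)\ne0$ for some $i$.

**Proof:** If $\liminf\sigma_k>0$, then $q_k\to0$ and Lemma 7 applies. If $\tau>0$, Lemma 6(c) applies. Since $\sigma_k$ is bounded, $q_k\ge cp_k$. In either case, for large $k$,

$$t_kp_k^r+t_{k+1}p_{k+1}^r\ge cp_k^{r+1},\qquad r=1,2. \tag{22}$$

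The series in (a) converges by Lemma 4, and the series in (b) converges by Theorem 1(b). The bounds on the minima follow by averaging over $k/2\le j\le k$.

For (c), take $V_k$ from Lemma 5 with $s=2$. Since $\theta\ge1/2$, inequality (15) gives, for large $k$,
$$V_k^\theta\le\max(F_k-F^*,0)^\theta+(D/k^2)^\theta\le C(G_k+1/k).$$
By (16) and (22),
$$V_k-V_{k+2}\ge c(G_k^3+k^{-3})\ge cV_k^{3\theta}.$$
Convexity of $v\mapsto v^{1-3\theta}$ then yields $V_{k+2}^{1-3\theta}-V_k^{1-3\theta}\ge c$. Thus $V_k=O(k^{-1/(3\theta-1)})$. The estimate for $f$ follows, because $|F_k-F^*|\le V_k+Dk^{-2}$ and $1/(3\theta-1)\le2$.

Put $\zeta=(1-\theta)/(3\theta-1)\le1$. By (12) and (17), for any admissible $\nu$,

$$\|x^k-x^*\|\le Ck^{-\zeta}+Ck^{1-3\nu}. \tag{23}$$

*Case 1: some $\nabla f_i(x^*)$ is nonzero.* Then $t_k\le Cp_k$ by (12), so $(t_kp_k)^3\le C(t_kp_k^2)^2$. We may take $\nu=2/3$, and (23) proves the claim.

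*Case 2: all $\nabla f_i(x^*)$ vanish.* With $\nu=1/2$, (23) proves the claim if $\zeta\le1/2$. Otherwise it gives
$$\sigma_k\le mL\|x^k-x^*\|=O(k^{-1/2}).$$
Then $e_k^3\sigma_k^2=O(k^{-4})$, so Lemma 5 applies again with $s=3$ and $\nu=1/2$. The new $V_k$ is still $O(k^{-1/(3\theta-1)})$, by the estimate for $f$. The last term of (17) is now $C/k$, and the claim follows. **QED**

Suppose, for instance, that $\theta=1/2$ and some block gradient is nonzero at $x^*$. Then $G_k=O(1/k)$, and (12) shows that $\alpha_k$ stays bounded. The behavior at a regular zero of $g$ is quite different.

**Theorem 3** *Let Assumption 5 hold, with any $\gamma,\eta\in(0,1)$ and $\tau\in[0,1)$. Let $x^*\in\operatorname{int}X$ be a cluster point with $g(x^*)=0$ that satisfies (19). Then $\alpha_k\asymp k$, $f(x^k)\to0$ Q-linearly, and $x^k\to x^*$ R-linearly.*

**Proof:** Lemma 8 and (7) give $\alpha_k\asymp k$. By Lemma 8, (5) and (13),
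$$F_{k+1}\le(1-c+Ck^{-3})F_k$$
for large $k$. Finally, $\|d^k\|\le C\sigma_k\le C\sqrt{F_k}$. **QED**

## 7 Examples

We now show that the exponents in Theorem 2 are sharp. The examples use the second-order drift caused by a fixed order of the blocks. This effect is well known for incremental gradient methods; see [5].

### 7.1 Test Problems

Let $\psi:\Re\to[0,\infty)$ have a Lipschitz derivative with $|\psi'|\le1$. Take $n=1$, $m=4$ and a constant $M>1$. Put $\xi_i=x-2\pi i/3$ and

$$g_i(x)=M+\cos\xi_i\quad(i=1,2,3),\qquad g_4(x)=\sqrt{2+2\psi(x)}. \tag{24}$$

The sum $f_1+f_2+f_3$ is constant, so $f$ equals $\psi$ plus a constant. Every $f_i'$ is Lipschitz on $\Re$, and $|g_i'|\le1$. Moreover,
$$\sum_i|f_i'(x)|\ge(M-1)\sum_{i=1}^3\sin^2\xi_i=\tfrac32(M-1).$$

**Lemma 9** *There are $M>1$ and $\varepsilon_0>0$, the latter depending on $\psi$, with the following property. Every cycle for (24) that starts at $x$ with $\lambda=1$ and $1\le\alpha\le\varepsilon_0H_4$ satisfies*
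$$d\ge-\tfrac14\psi'(x)^2.$$

**Proof:** Put $\varepsilon=\alpha/H_4$. We have $1/H_4\le\varepsilon$, and $0\le H_4-H_i\le3$ for $i\ge1$. Hence $|\alpha/H_i-\varepsilon|\le6\varepsilon^2$ when $\varepsilon\le1/6$.

Expanding the first three steps and using $f_1'+f_2'+f_3'=0$, we get
$$x_4-x=\varepsilon^2\sum_{1\le j<i\le3}f_i''(x)f_j'(x)+R,\qquad |R|\le18(M+1)\varepsilon^2+C_M\varepsilon^3,$$
where $C_M$ depends only on $M$. Uniformly in $x$ and $M$, we have $f_i'=-M\sin\xi_i+O(1)$ and $f_i''=-M\cos\xi_i+O(1)$. Furthermore,
$$\sum_{j<i}\cos\xi_i\sin\xi_j=\frac12\sum_{j<i}\big[\sin(\xi_i+\xi_j)+\sin(\xi_j-\xi_i)\big]=\frac{\sqrt3}4.$$

Thus, for a large fixed $M$ and all small $\varepsilon$, we have $2\varepsilon^2\le x_4-x\le C\varepsilon^2$. Since $\psi'$ is Lipschitz, after decreasing $\varepsilon_0$ we obtain
$$d=x_4-x-\varepsilon\psi'(x_4)\ge\varepsilon^2-\varepsilon\psi'(x)\ge-\tfrac14\psi'(x)^2.$$
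**QED**

Fix these values of $M$ and $\varepsilon_0$. Choose $\lambda_k=1$ and $\delta_k=1/\varepsilon_0$, and let $L\ge1/(2\varepsilon_0)$ be a common Lipschitz constant of the $f_i'$. Then Assumptions 1, 3 and 4 hold with $X=\Re$, and Theorem 2 applies to EKF-AS for every $\tau$.

By (7), all stepsizes obeying Assumption 2 satisfy

$$1\le\alpha_k\le\varepsilon_0H_4^k. \tag{25}$$

### 7.2 Lower Bounds

**Theorem 4** *For problem (24) with the parameters above, the following bounds hold for all $k$ and every stepsize sequence satisfying (25). In particular, they hold for EKF-AS.*

*(a) Let $\beta>0$, $\psi(x)=\int_{-\infty}^x(1+\max(-y,0))^{-1-\beta}\,dy$ and $x^1=0$. Then*
$$G_k\ge ck^{-(1+\beta)/(3+2\beta)}.$$

*(b) Let $\theta\in[1/2,1)$, $P=1/(1-\theta)$, $\psi(x)=(1+|x|^P)^{1/P}-1$ and $x^1=1$. Then $0$ is the only stationary point, it has exponent $\theta$, and*
$$x^k\ge ck^{-(1-\theta)/(3\theta-1)},\qquad f(x^k)-f(0)\ge ck^{-1/(3\theta-1)},\qquad G_k\ge ck^{-\theta/(3\theta-1)}.$$

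**Proof:** (a) Fix $k$ and put $N=k^{1/(3+2\beta)}$. By Lemma 9, one iteration decreases $x$ by at most $1/4$. When $x\le-N$, it decreases $x$ by at most $N^{-2-2\beta}/4$. Hence
$$x^k\ge-N-\tfrac14-\tfrac14kN^{-2-2\beta}\ge-2N.$$
Since $\psi'$ is positive and nondecreasing, $G_k\ge(1+2N)^{-1-\beta}$.

(b) Here $P\ge2$. The function $\psi$ is convex, $\psi''$ is bounded, and $|\psi'(x)|\le\min(|x|,1)^{P-1}$. The derivative vanishes only at zero. Near zero, $\psi(x)\asymp|x|^P$ and $|\psi'(x)|\asymp|x|^{P-1}$, which gives the exponent $\theta$.

Put $y_k=\min(x^k,1)$ and $N=2P-3\ge1$. By Lemma 9 and induction,
$$y_{k+1}\ge y_k\left(1-\tfrac14y_k^N\right)>0.$$
Therefore $y_{k+1}^{-N}\le y_k^{-N}+C$, and so $x^k\ge ck^{-1/N}$. Since $1/N=(1-\theta)/(3\theta-1)$, this is the first bound. The other two follow because $\psi$ and $\psi'$ increase on $(0,\infty)$. **QED**

Part (b) matches Theorem 2(c) for every $\theta$. Letting $P\to\infty$ through even integers shows that the exponent $1/2$ in Theorem 2(b) cannot be increased, even for analytic data. Letting $\beta\to0$ in part (a) shows the same for the exponent $1/3$ in Theorem 2(a). The iterates in that last example are unbounded.

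## 8 Conclusion

Under Assumption 5, the stepsize bound of [9] has order $1+k\|\nabla f(x^k)\|/\sum_i\|\nabla f_i(x^k)\|$. This explains how EKF-AS adapts to the problem. It attains the sharp rates (3) when the blocks disagree at a limit with exponent $\theta$, and a linear rate at an interior zero satisfying a local error bound. The same estimates extend the global convergence theorem of [9] to unbounded sequences and a wider range of forgetting factors.

Two questions remain. For $\tau=0$, we have no rate when all block gradients vanish at the limit, except in the setting of Theorem 3. We also do not know how far Assumption 3 can be weakened without losing convergence of the iterates.
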